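# The geometry of Banach spaces with a positive lower limit of the Hoffman constant

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a system of linear inequalities in a real Banach space $X$. It is given by an arbitrary family of functionals of norm at most one, and its free terms are the parameter. For a finite family the Hoffman constants of the consistent systems have a positive lower limit. We ask in which spaces some family, finite or not, has this property and has bounded admissible sets. It is shown that such a space is an $\mathcal L_\infty$-space and contains $c_0$ if it is infinite-dimensional. In dimension $n$ its Banach–Mazur distance to $\ell_\infty^n$ is bounded in terms of the lower limit alone. If $X$ is separable and the lower limit exceeds $1/2$, then $X$ is isomorphic to a space $C(L)$ with $L$ compact. This threshold is sharp: the value $1/2$ occurs in a separable space which is not isomorphic to a complemented subspace of any $C(L)$.

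**Keywords** Hoffman constant · Error bound · Infinite systems of inequalities · Parametric programming · $\mathcal L_\infty$-spaces · Spaces of continuous functions

**Mathematics Subject Classification** 90C31 · 90C34 · 46B03 · 46B25

## 1 Introduction

Let $X$ be a real Banach space and let $A=(a_i^*)_{i\in I}$ be a family in the unit ball $\mathbf B_{X^*}$ of its dual. For $b\in\ell_\infty(I)$ we consider the system

$$\langle a_i^*,x\rangle+b_i\le 0\quad\text{for all } i\in I. \tag{1}$$

Denote by $K_b$ its set of solutions and put $f_b(x):=\sup_{i\in I}[\langle a_i^*,x\rangle+b_i]$. The Hoffman constant of a consistent system is

$$\alpha_b:=\inf_{x\notin K_b}\frac{f_b(x)}{d(x,K_b)},\qquad \inf\emptyset:=\infty .$$

We study the number

$$h(A):=\inf\{\alpha_b : b\in\ell_\infty(I),\ K_b\neq\emptyset\}. \tag{2}$$

The constant $\alpha_b$ does not change when the system is translated or $b$ is multiplied by a positive number. Hence $h(A)$ is also the lower limit of $\alpha_b$ as $b\to0$ through consistent systems.

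By Hoffman's theorem [11], $h(A)>0$ for every finite family. Jourani and Zagrodny [12] showed that a positive lower limit makes the admissible sets of a parametric program lower semi-continuous or Lipschitz-like, according to the regularity of the data. They estimated it for finite families in a Hilbert space [12, Proposition 4.6], and gave sufficient conditions for denumerable families in reflexive and in weakly compactly generated spaces. Formulas for the constants of finite systems can be found in [1,5,16], and a formula for $1/h(A)$ for continuous semi-infinite systems in $\mathbb R^n$ is given in [6]. For stability under perturbations of all the data we refer to [1,15,19].

These results provide tests for a given system. They do not tell us whether a given space has any system with bounded admissible sets that passes the test. Call $A$ *bounding* if $K_0=\{0\}$. When $h(A)>0$, this is equivalent to the boundedness of all the sets $K_b$. In infinite dimensions no finite family is bounding. This leads to a question which, as far as we know, has not been considered:

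*Which Banach spaces carry a bounding family with $h(A)>0$?*

Our main result, Theorem 4.7, says that every such space is an $\mathcal L_\infty$-space, and that it contains $c_0$ unless it is finite-dimensional. No symmetry, countability or separability is assumed. So in an infinite-dimensional reflexive space, in $\ell_1$ or in $L_1[0,1]$, the lower limit is zero for every bounding family. The admissible sets then also fail to be Lipschitz-like, see Corollary 5.2. In dimension $n$ the theorem gives, for a bounding family with $h=h(A)>0$,

$$d_{BM}(X,\ell_\infty^n)\le(1+1/h)^{3/h},$$

whatever $n$ and the number of inequalities are. For a family which is not bounding, the same conclusions hold for the quotient of $X$ by the closed span of $K_0$.

Every space $C(L)$ of continuous functions on a compact space has a bounding family with $h(A)=1$. In Theorem 5.1 we show that a separable space is isomorphic to some $C(L)$ if and only if, for some equivalent norm, it has a bounding family with $h(A)>1/2$. Example 3.3 shows that this fails at $h(A)=1/2$.

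We do not know an intrinsic description of the spaces which occur for $0<h(A)\le1/2$. In particular, we do not claim that the necessary conditions of Theorem 4.7 are sufficient in infinite dimensions. Nor have we tried to optimize its bounds.

Section 2 collects the tools, and Sect. 3 contains the examples. The main theorem is proved in Sect. 4, where the essential step is Lemma 4.4. Section 5 treats the threshold $1/2$ and the admissible sets.

## 2 Properties of truncations, representing measures and injective spaces

In this section we gather auxiliary facts, for which no novelty is claimed. Let $H\ge1$. We say that $A$ has property $(T_H)$ if every $w\in X$ has a *truncation*, that is, a vector $z\in X$ such that

$$\|z\|\le H,\qquad \langle a^*,z\rangle\ge\min\{\langle a^*,w\rangle,1\}\quad\text{for all } a^*\in A. \tag{3}$$

This property passes to subfamilies and to the weak\* closure of $A$.

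**Lemma 2.1** *If $h(A)>1/H$, then $A$ has $(T_H)$. If every $w$ in a dense subset of $X$ has a truncation satisfying (3), then $h(A)\ge1/H$.*

*Proof* Given $w$, put $b_i:=\min\{\langle a_i^*,w\rangle,1\}$. Then $-w\in K_b$ and $f_b(0)\le1$. If $h(A)>1/H$, there is $-z\in K_b$ with $\|z\|\le H$, which is (3).

For the second assertion let $y\in K_b$, $r:=f_b(x)>0$ and $0<\theta<1$. Choose $w$ with $\|w-(x-y)/r\|\le\theta$ having a truncation $z$. For every $i$,

$$\langle a_i^*,x-rz\rangle+b_i\le\langle a_i^*,x\rangle+b_i-\min\{\langle a_i^*,x-y\rangle,r\}+\theta r\le\theta r .$$

Thus a step of length at most $Hr$ reduces the residual to at most $\theta r$. Iterating, we get $d(x,K_b)\le Hr/(1-\theta)$. Now let $\theta\to0$. □

Let $\Omega$ be a compact Hausdorff space and $a^*:\Omega\to\mathbf B_{X^*}$ a weak\* continuous family. We regard elements of $X$ as functions on $\Omega$. For a Radon measure $\mu\in M(\Omega)$ put $q\mu:=\int a^*\,d\mu$, a weak\* integral. A measure with $q\mu=0$ is called a *relation*. The probability relations form a weak\* compact convex set, whose extreme points are called *circuits*. By the Krein–Milman theorem, every positive relation lies in the weak\* closed convex cone generated by the circuits.

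For finite matrices the link between circuits and Hoffman bounds is well known, see [9]. The density argument below is due to Douglas [8].

**Lemma 2.2** *Suppose that $a^*(\Omega)$ has $(T_H)$, and let $K_0=\{x\in X: x\le0\text{ on }\Omega\}$.*

(i) *Every $x^*\in X^*$ vanishing on $K_0$ equals $q\mu$ for some $\mu\ge0$ with $\|\mu\|\le H\|x^*\|$.*

(ii) *Every circuit is supported by at most $H+1$ points, each of mass at least $1/(H+1)$.*

*Proof* (i) If $x\le1$ on $\Omega$ and $z$ is a truncation of $x$, then $x-z\in K_0$. Hence $\langle x^*,x\rangle=\langle x^*,z\rangle\le H\|x^*\|$. Apply the bipolar theorem to the weak\* compact convex set $\{q\mu:\mu\ge0,\ \|\mu\|\le1\}$.

(ii) Let $\mu$ be a circuit. If $\varphi\in L_\infty(\mu)$ annihilates $X$, then $(1\pm\varepsilon(\varphi-\int\varphi\,d\mu))\mu$ are probability relations for small $\varepsilon$, so $\varphi$ is constant. Therefore $X$ is dense in the space of mean-zero functions of $L_1(\mu)$.

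Let $B$ be a Borel set with $\beta:=\mu(B)>0$. Choose $w_n\in X$ converging in $L_1(\mu)$ to a mean-zero function equal to $1$ off $B$. For truncations $z_n$ of $w_n$ we have

$$0=\int z_n\,d\mu\ge\int_{\Omega\setminus B}\min\{w_n,1\}\,d\mu-H\beta\longrightarrow1-\beta-H\beta .$$

So $\beta\ge1/(H+1)$. Apply this to disjoint neighborhoods of points of the support of $\mu$. □

For a Banach space $Z$, let $\lambda(Z)$ be the infimum of the norms of projections onto $Z$ from a space $\ell_\infty(\Gamma)$ containing it isometrically. An operator into $Z$ extends to any superspace of its domain, with the norm multiplied by at most any given $\lambda>\lambda(Z)$. If the identity of $Z$ factors as $vu$ through $C(\Omega)^{**}$, or through $L_\infty(\mu)$ with $\mu$ finite, then $\lambda(Z)\le\|u\|\|v\|$. A space $Z$ is an $\mathcal L_\infty$-space if and only if $\lambda(Z^{**})<\infty$, see [14].

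**Lemma 2.3** *Let $Z$ be a Banach space.*

(i) *For a closed subspace $Z_1$ we have $1+\lambda(Z^*)\le(1+\lambda(Z_1^*))(1+\lambda((Z/Z_1)^*))$.*

(ii) *If every finite subset of $Z$ lies arbitrarily close to closed subspaces $Z_1$ with $\lambda(Z_1^*)\le c$, then $\lambda(Z^*)\le c$.*

(iii) *If every finite subset of $Z$ lies in a closed subspace $Z_1$ with $\lambda(Z_1^{**})\le c$, then $\lambda(Z^{**})\le c$.*

*Proof* For (i) and (ii), embed $Z^*$ in $F=\ell_\infty(\Gamma)$.

(i) Take a projection $P$ of $F$ onto $Z_1^\perp=(Z/Z_1)^*$, and an extension $R:F\to Z_1^*$ of the restriction map $Z^*\to Z_1^*$. The operator $\mathrm{id}-P$ induces a right inverse $s$ of the restriction map, with $\|s\|\le1+\|P\|$. Then $P+sR$ projects $F$ onto $Z^*$, and its norm is at most $\|P\|+(1+\|P\|)\|R\|$.

(ii) Take a net of such subspaces $Z_\gamma$ with $d(z,Z_\gamma)\to0$ for every $z$. Extend the restriction maps to $R_\gamma:F\to Z_\gamma^*$ of norm at most $c+\varepsilon$. Choose $z_\gamma\in Z_\gamma$ with $z_\gamma\to z$, and put $\langle Pf,z\rangle:=\lim\langle R_\gamma f,z_\gamma\rangle$ along an ultrafilter refining the order filter. This defines a projection of norm at most $c+\varepsilon$.

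(iii) Embed $Z$ in $F=\ell_\infty(\Gamma)$. Extend each inclusion $Z_1\to Z_1^{**}\subset Z^{**}$ to $F$ with norm at most $c+\varepsilon$. A pointwise weak\* cluster point of these extensions is the identity on $Z$. Its weak\* continuous extension projects $F^{**}$ onto $Z^{**}$. □

We shall also use the following two theorems.

**Theorem 2.4** (Benyamini [2]) *Let $Z$ consist of all $\varphi\in C(\Omega)$ satisfying a given set of equations of the form $\varphi(\omega)=c\,\varphi(\omega')$, with $\omega,\omega'\in\Omega$ and $c\in\mathbb R$. If $Z$ is separable, then it is isomorphic to $C(L)$ for some compact $L$.*

**Theorem 2.5** (Jankov–von Neumann, see [13, Theorems 18.1 and 21.10]) *A Borel subset of a product of two Polish spaces, all of whose vertical sections are nonempty, contains the graph of a universally measurable mapping.*

## 3 Examples of bounding families with a positive lower limit of the Hoffman constant

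The first two examples are the expected ones. A family is called *symmetric* if it contains $-a^*$ together with each member $a^*$.

**Example 3.1** In $X=C(L)$ take the functionals $\pm\delta_s$, $s\in L$. This family is bounding, and $\max\{-1,\min\{w,1\}\}$ is a truncation of $w$ with $H=1$. Hence $h(A)=1$, since no nonzero family in $\mathbf B_{X^*}$ has $h(A)>1$. □

**Example 3.2** Let $\dim X=n$ and $d=d_{BM}(X,\ell_\infty^n)$. Choose coordinates with $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$. The coordinate functionals and their negatives form a symmetric bounding family. Coordinatewise truncation gives $h(A)\ge1/d$. □

The third example leaves the class of spaces $C(L)$. Other $\mathcal L_\infty$-spaces outside this class are known, see [3,4,10]; the point here is the value of $h(A)$. Identifying the points of many small pairs is a classical source of uncomplemented subspaces of $C(L)$, compare [7]. We do it in three different directions of a plane.

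**Example 3.3** *There is a separable space $X$, with a bounding family satisfying $h(A)\ge1/2$, which is not isomorphic to a complemented subspace of any $C(L)$.*

Let $\Delta:=\{0,1,2\}^{\mathbb N}$, and let $[\tau]$ denote the set of sequences beginning with the finite word $\tau$. Let $\Sigma$ be the set of words whose last letter is $2$. For $\sigma\in\Sigma$ put
$$t_\sigma:=\sigma000\ldots,\qquad t'_\sigma:=\sigma111\ldots,$$
and let $i(\sigma)\in\{1,2,3\}$ be congruent to the length $|\sigma|$ modulo $3$. Give $E:=\{e\in\mathbb R^3:e_1+e_2+e_3=0\}$ the maximum norm, and define

$$X:=\{x\in C(\Delta,E):\ x_{i(\sigma)}(t_\sigma)=x_{i(\sigma)}(t'_\sigma)\ \text{ for all }\sigma\in\Sigma\}.$$

The family consists of the functionals $a^*_{i,t}:x\mapsto x_i(t)$. It is bounding because the three coordinates sum to zero.

*The estimate of $h(A)$.* Let $X_N$ consist of the elements of $X$ which are constant on each $[\tau]$ with $|\tau|=N$. For such functions the conditions with $|\sigma|\ge N$ are void. A condition with $|\sigma|<N$ links the cylinders $[\sigma0\ldots0]$ and $[\sigma1\ldots1]$, and no cylinder occurs in two links.

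The union of the spaces $X_N$ is dense. Indeed, given $w\in X$, replace it on each $[\tau]$, $|\tau|=N$, by its value at the sequence obtained from $\tau$ by repeating the last letter. The resulting functions belong to $X_N$ and converge to $w$.

Let $w\in X_N$ and $l_i:=\max\{-2,\min\{w_i,1\}\}$. At each point $l_1+l_2+l_3\le0$, since either some $l_i$ equals $-2$, or $l_i\le w_i$ for all $i$. So on each cylinder, for any prescribed index $i$, there is $z\in E$ with $z_i=l_i$ and $l_j\le z_j\le2$ for $j\ne i$. On the two cylinders linked by $\sigma$ we prescribe $i=i(\sigma)$. This gives a truncation $z\in X_N$ with $\|z\|\le2$. By Lemma 2.1, $h(A)\ge1/2$.

*The lack of complementation.* Suppose that $u:X\to C(L)$ and $v:C(L)\to X$ are bounded operators with $vu=\mathrm{id}$. The measures $\mu_{i,t}:=v^*a^*_{i,t}$ are uniformly bounded and weak\* continuous in $t$. They satisfy

$$\mu_{1,t}+\mu_{2,t}+\mu_{3,t}=0,\qquad \mu_{i(\sigma),t_\sigma}=\mu_{i(\sigma),t'_\sigma}. \tag{4}$$

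For $0\le g\in C(L)$, the function $t\mapsto\int g\,d|\mu_{i,t}|$ is lower semi-continuous.

If $\tau\in\Sigma$, then $[\tau]$ separates no pair $t_\sigma,t'_\sigma$. Hence $1_{[\tau]}e\in X$ for every $e\in E$. Put $\varepsilon:=1/25$, and let $F_\tau$ be the set of $t\in[\tau]$ such that

$$\int\big|u\big(x-1_{[\tau]}x(t)\big)\big|\,d|\mu_{i,t}|\le\varepsilon \tag{5}$$

for $i=1,2,3$ and for all $x\in\mathbf B_X$ vanishing off $[\tau]$. The integrand depends on $t$ continuously in norm, so $F_\tau$ is closed.

Let $t$ have infinitely many initial words $\tau_1,\tau_2,\ldots$ in $\Sigma$. For any $x_n\in\mathbf B_X$ vanishing off $[\tau_n]$, the sequence $x_n-1_{[\tau_n]}x_n(t)$ is bounded and pointwise null, hence weakly null. Its image under $u$ is then bounded and pointwise null on $L$. By dominated convergence the integrals in (5) tend to zero. It follows that $t$ belongs to some $F_{\tau_n}$. Such points $t$ form a dense $G_\delta$ set, so by Baire's theorem some $F_\tau$ has a nonempty interior $O$.

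Put $e^1:=(0,1,-1)$, $e^2:=(-1,0,1)$, $e^3:=(1,-1,0)$ and $\xi_i:=u(1_{[\tau]}e^i)$. Then $\xi_1+\xi_2+\xi_3=0$. Take $\sigma\in\Sigma$ with $[\sigma]\subset O$ and let $i=i(\sigma)$. The set $[\sigma0]$ separates only the pair $t_\sigma,t'_\sigma$, and the $i$th coordinate of $e^i$ is zero. So $x:=1_{[\sigma0]}e^i$ belongs to $X$. Using (5) for this $x$ at $t_\sigma$ and at $t'_\sigma$, together with (4), we obtain

$$\int|\xi_i|\,d|\mu_{i,t}|\le2\varepsilon \tag{6}$$

at $t=t_\sigma$. For each $i$ these points are dense in $O$. By lower semi-continuity, (6) holds for all $t\in O$ and all $i$.

Fix $t\in O$, and let $\theta_i$ be the density of $\mu_{i,t}$ with respect to $\sum_j|\mu_{j,t}|$. Among three numbers with zero sum, at least two have modulus at least half of the largest. At almost every point of $L$, some index therefore has this property for both $(\xi_i)$ and $(\theta_i)$. This gives $|\xi_1\theta_2|\le4\sum_i|\xi_i\theta_i|$, and hence

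$$1=\langle a^*_{2,t},1_{[\tau]}e^1\rangle=\int\xi_1\,d\mu_{2,t}\le24\varepsilon<1,$$

a contradiction. □

## 4 The geometry forced by a positive lower limit of the Hoffman constant

For a family $A\subset\mathbf B_{X^*}$ put

$$Y:=X/\overline{\operatorname{span}}\,K_0,\qquad\text{so that}\quad Y^*=K_0^\perp. \tag{7}$$

For a bounding family $Y=X$.

We begin with symmetric families, for which there is a short proof. It uses weighted least squares. For finite matrices, bounds on weighted projections and their connection with Hoffman constants are known, see [17,18]. The finite-dimensional assertion below also follows from the formulas in [16].

**Proposition 4.1** *Let $A$ be symmetric and $h(A)\ge\delta$, where $0<\delta\le1$. Then $\lambda(Y^{**})\le1/\delta$. If $1\le\dim Y=n<\infty$, then $d_{BM}(Y,\ell^n_\infty)\le1/\delta$.*

*Proof* Fix $H>1/\delta$, and let $\Omega$ be the weak\* closure of $A$. By symmetry, a truncation $z$ of $w$ satisfies

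$$\min\{w,1\}\le z\le\max\{w,-1\}\quad\text{on }\Omega. \tag{8}$$

Let $\mu\ge0$ be a measure on $\Omega$, and let $P$ be the orthogonal projection of $L_2(\mu)$ onto the closure of $X$. Take $\varphi$ with $\theta:=\|\varphi\|_\infty<1$ and put $w:=P\varphi$. Approximate $w$ by elements of $X$ and take a weak cluster point of their truncations. We get $z$ in the $L_2(\mu)$-closure of $H\mathbf B_X$ which satisfies (8) almost everywhere. The function $w-z$ vanishes where $|w|\le1$, and $w(w-z)\ge0$. Hence

$$0=\int(w-\varphi)(w-z)\,d\mu\ge(1-\theta)\int|w-z|\,d\mu ,$$

so $P\varphi=z$. Consequently, for $g\in L_2(\mu)$,

$$\int|Pg|\,d\mu=\sup_{\|\varphi\|_\infty<1}\int g\,P\varphi\,d\mu\le H\|q(g\mu)\| .$$

Let $Z_\mu\subset Y^*$ be the closure of $q(L_1(\mu))$. Since $q((Pg)\mu)=q(g\mu)$, the mapping $q(g\mu)\mapsto Pg$ extends to a right inverse of $q:L_1(\mu)\to Z_\mu$ of norm at most $H$. Thus $\lambda(Z_\mu^*)\le H$. By Lemma 2.2(i), every finite subset of $Y^*$ lies in some $Z_\mu$. Lemma 2.3(ii) gives $\lambda(Y^{**})\le H$.

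If $\dim Y=n$, choose a basis $a_1^*,\ldots,a_n^*$ of $Y^*$ in $A$. When $\max_j|\langle a_j^*,w\rangle|\le1$, (8) shows that $w$ and its truncation have the same image in $Y$. This image has norm at most $H$, so $d_{BM}(Y,\ell_\infty^n)\le H$. Let $H\to1/\delta$. □

By Example 3.2 the second bound is attained in every finite-dimensional space.

Without symmetry only the left inequality in (8) is available, and this argument breaks down. Instead we shall work with the finite-dimensional spaces spanned by circuits.

**Definition 4.2** Let $X$ be separable, $k\in\mathbb N$ and $H\ge1$. A *$(k,H)$-field* on a compact set $T\subset\mathbb R$ consists of weak\* continuous mappings $v_1,\ldots,v_k:T\to\mathbf B_{X^*}$ such that $v_1+\cdots+v_k=0$ and the set of all their values has $(T_H)$.

For $t\in T$ and $S\subset T$ we put

$$V_t:=\operatorname{span}\{v_1(t),\ldots,v_k(t)\},\qquad V(S):=\operatorname{span}\bigcup_{t\in S}V_t,\qquad W(S):=\mathrm{cl}^*\,V(S).$$

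**Lemma 4.3** *Let a $(k,H)$-field on $T$ be given and let $S\subset T$ be compact.*

(i) *Every $x^*\in W(S)$ equals $\sum_j\int_Sv_j\,d\mu_j$ with $\mu_j\ge0$ and $\sum_j\|\mu_j\|\le H\|x^*\|$. For every chain of compact sets $S_\gamma\subset T$ we have $W(\bigcap S_\gamma)=\bigcap W(S_\gamma)$.*

(ii) *For every finite $F\subset T$ there is $S_0\subset S$, with at most $k(H+1)|F|$ points, such that $V(F)\cap W(S)\subset V(S_0)$. In particular, $V(T)\cap W(S)=V(S)$.*

(iii) *The restrictions of the functionals $v_j(t)$ to $X_S:=W(S)_\perp$ form a $(k,H)$-field.*

We call the field in (iii) the field *modulo $S$*. Its values lie in $X_S^*=X^*/W(S)$.

*Proof* (i) Apply Lemma 2.2(i) on $S\times\{1,\ldots,k\}$. Since $\sum_jv_j=0$, the corresponding cone $K_0$ is $X_S$. For $x^*\in\bigcap W(S_\gamma)$, the sets of such representing measures carried by $S_\gamma$ form a chain of nonempty weak\* compact sets. A common element is carried by $\bigcap S_\gamma$.

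(ii) Work on $\Omega:=(F\sqcup S)\times\{1,\ldots,k\}$, where the union is disjoint. For $\nu\in M(\Omega)$, let $\pi\nu\in V(F)$ be the image under $q$ of the part of $\nu$ lying over $F$. The mapping $\pi$ is weak\* continuous and has finite rank.

Let $x^*\in V(F)\cap W(S)$. By (i), we can represent $x^*$ by a positive measure over $F$, and $-x^*$ by a positive measure over $S$. Hence $x^*=\pi\nu$ for a positive relation $\nu$. It follows that $x^*$ lies in the span of the images of the circuits under $\pi$. This span is generated by the images of at most $k|F|$ circuits. By Lemma 2.2(ii), each such image belongs to $V(S')$ for a set $S'\subset S$ with at most $H+1$ points.

(iii) A truncation $z$ of $w\in X_S$ satisfies $\langle v_j(t),z\rangle\ge0$ for $t\in S$. These numbers sum to zero, so $z\in X_S$. □

Call $G\subset T$ *free* if the sum of the spaces $V_t$, $t\in G$, is direct. Put

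$$D(S):=S\cup\{t\in T:V_t\cap V(S)\ne\{0\}\},$$

and let $D^m$ denote the $m$th iterate of $D$.

Modulo a maximal free set, every nonzero $V_t$ loses a dimension. This is the usual argument with a maximal disjoint family, and it suffices when $\dim X<\infty$. In general, elements of $X^*$ are represented by measures that may have no atoms, and a maximal free set need not be measurable. The next lemma supplies a compact substitute, at the price of iterating $D$ a bounded number of times.

We need one remark on measurability. If $S\subset T\times T$ is $\sigma$-compact, with sections $S_t$, then
$$\{t:\dim(V_t\cap V(S_t))\ge m\}$$
is $\sigma$-compact. Indeed, it is a countable union of projections of sets of tuples consisting of $t$, finitely many points of $S_t$ and finitely many real coefficients. These sets are defined by closed linear equations and by the nonvanishing of a determinant, formed with vectors from a fixed countable dense subset of $X$. In particular, $D$ preserves $\sigma$-compactness, and the sets defined by dimensions in the next proof are Borel.

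**Lemma 4.4** *Suppose that a $(k,H)$-field on $T$ satisfies*

$$\dim\big(V_t\cap V(T\setminus\{t\})\big)\le r\quad\text{for all }t\in T. \tag{9}$$

*Then for every finite positive Borel measure $\rho$ on $T$ and every $\varepsilon>0$ there is a compact free set $G$ with $\rho(T\setminus D^{r+1}(G))<\varepsilon$.*

*Proof* We use induction on $r$, for all fields at once. If $r=0$, take $G=T$. Let $r\ge1$. Write $T_{<s}$ and $T_{\le s}$ for the initial segments of $T\subset\mathbb R$, and put

$$B_t:=V_t\cap V(T_{<t}),\qquad P:=\{t\in T:\dim B_t\le r-1\},\qquad N:=\lfloor k(H+1)\rfloor .$$

*Step 1. Every $t\in T$ belongs to $D(F)$ for some $F\subset P$ with at most $N$ points.*

For $t\in P$ take $F=\{t\}$. Otherwise fix $0\ne x^*\in B_t$. We construct points $s_1,s_2,\ldots$, writing $F_j:=\{s_1,\ldots,s_j\}$ and $F_0:=\emptyset$. As long as $x^*\notin V(F_{j-1})$, let $s_j$ be the least $s\in T$ such that

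$$x^*\in V(F_{j-1}\cup T_{\le s}).$$

The least such point exists by Lemma 4.3(i) and (ii). Since the spans consist of finite sums, we have $t>s_1>s_2>\cdots$ and

$$x^*\notin V(F_{j-1}\cup T_{<s_j}). \tag{10}$$

Write $x^*=u+u'$ with $u\in V_{s_j}$ and $u'\in V(F_{j-1}\cup T_{<s_j})$. As $x^*\in V_t$, we have $u\in V(T\setminus\{s_j\})$. By (10), $u\notin B_{s_j}$. So $B_{s_j}$ is a proper subspace of the space in (9) at $s_j$, and $s_j\in P$.

By Lemma 4.3(ii), $x^*\in V(S_0)$ for some $S_0\subset F_{j-1}\cup T_{\le s_j}$ with at most $N$ points. If $s_i\notin S_0$ for some $i\le j$, then $S_0\subset F_{i-1}\cup T_{<s_i}$, contrary to (10). Hence $j\le N$. The construction therefore stops with $x^*\in V(F_j)$ for some $j\le N$, which proves Step 1.

By Theorem 2.5 there are universally measurable mappings $p_1,\ldots,p_N:T\to P$ with $t\in D(\{p_1(t),\ldots,p_N(t)\})$. Let $\rho'$ be the sum of the images of $\rho$ under these mappings. It is carried by $P$, and $\rho(T\setminus D(S))\le\rho'(P\setminus S)$ for every $\sigma$-compact $S$. Thus it is enough to find a compact free set $G$ such that

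$$\rho'(P\setminus D^r(G))<\varepsilon. \tag{11}$$

*Step 2. Division of $P$ into layers.*

Let $P_n$ consist of those $t\in P$ for which $B_t\subset V(T_{\le c})$, where $c$ is the largest multiple of $2^{-n}$ smaller than $t$. Since $B_t$ is finite-dimensional, the sets $P_n$ increase to $P$. Fix $n$ with $\rho'(P\setminus P_n)<\varepsilon/2$.

Let $E_1,\ldots,E_m$ be the nonempty intersections of $P_n$ with the dyadic intervals $]c,c+2^{-n}]$, listed from left to right. Denote the left endpoints of these intervals by $c_1,\ldots,c_m$. Then

$$B_t\subset V(T_{\le c_j})\quad\text{for }t\in E_j. \tag{12}$$

*Step 3. Construction of $G$.*

Starting with $G_0=\emptyset$, we construct increasing compact free sets $G_j\subset E_1\cup\cdots\cup E_j$ such that

$$\rho'(E_j\setminus D^r(G_j))<\varepsilon/(2m). \tag{13}$$

Given $G_{j-1}$, choose a compact set $T_j\subset E_j\setminus D(G_{j-1})$ whose complement in that set has $\rho'$-measure less than $\varepsilon/(4m)$. Consider the field on $T_j$ modulo $G_{j-1}$.

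This field satisfies (9) with $r-1$ in place of $r$. To see this, suppose that a finite sum $\sum u_s$, with $s\in T_j$ and $u_s\in V_s$, belongs to $W(G_{j-1})$. By Lemma 4.3(ii) it belongs to $V(G_{j-1})\subset V(T_{\le c_j})$. For the largest $s$ in the sum we get $u_s\in B_s$, and then $u_s\in V(T_{\le c_j})$ by (12). Proceeding downwards, we find that $u_s\in B_s$ for every $s$. Since $\dim B_s\le r-1$, the assertion follows.

Let $\widetilde D$ denote the operation $D$ of the new field. By the induction hypothesis there is a compact set $G'\subset T_j$, free for that field, with $\rho'(T_j\setminus\widetilde D^r(G'))<\varepsilon/(4m)$. Put $G_j:=G_{j-1}\cup G'$.

For $s\in T_j$ we have $V_s\cap W(G_{j-1})=\{0\}$, by Lemma 4.3(ii) and the choice of $T_j$. Hence $G_j$ is free. The same lemma gives $\widetilde D(S)\subset D(S\cup G_{j-1})$ for $S\subset T_j$, so $\widetilde D^r(G')\subset D^r(G_j)$. Also $D(G_{j-1})\subset D^r(G_j)$, because $r\ge1$. This proves (13), and $G:=G_m$ satisfies (11). □

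**Lemma 4.5** *Suppose that, for a $(k,H)$-field, $\dim V_t$ is continuous on $T$. Then $D(S)$ is compact whenever $S$ is compact, and $\lambda(W(G)^*)\le H\sqrt k$ for every compact free set $G$.*

*Proof* The space $R_t:=\{(\langle v_j(t),x\rangle)_{j\le k}:x\in X\}\subset\mathbb R^k$ has dimension $\dim V_t$. It therefore has a continuous basis locally, and the orthogonal projection $p_t$ onto $R_t$ is continuous in $t$. The mapping $\beta\mapsto\sum_j\beta_jv_j(t)$ has kernel $R_t^\perp$.

By Lemma 4.3(ii), $V_t\cap V(S)\neq\{0\}$ if and only if $\sum_j\beta_jv_j(t)\in W(S)$ for some unit vector $\beta\in R_t$. This is a closed condition on $t$, which proves the first assertion.

Let $\Omega:=G\times\{1,\ldots,k\}$. The projections $p_t$ define an operator $p$ on $C(\Omega)$ with $\|p\|\le\sqrt k$ and $qp^*=q$. We claim that $p^*\nu=0$ for every relation $\nu=(\nu_1,\ldots,\nu_k)$.

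For a finitely supported relation this follows from the freeness of $G$. By Lemma 2.2(ii) it thus holds for circuits, and hence for all positive relations. Every relation is a difference of positive ones: with $\eta:=\sum_j|\nu_j|$, both $(\eta,\ldots,\eta)$ and $\nu+(\eta,\ldots,\eta)$ are positive relations. This proves the claim.

Hence $q\mu\mapsto p^*\mu$ is a well-defined linear right inverse of $q:M(\Omega)\to W(G)$. By Lemma 4.3(i) its norm is at most $H\sqrt k$. Passing to adjoints, we factor the identity of $W(G)^*$ through $C(\Omega)^{**}$. □

**Proposition 4.6** *Define $\Lambda_0:=0$ and $1+\Lambda_r:=(1+H\sqrt k)(1+\Lambda_{r-1})^{r+1}$. If a $(k,H)$-field satisfies $\dim V_t\le r$ for all $t\in T$, then $\lambda(W(T)^*)\le\Lambda_r$.*

*Proof* We use induction on $r$, the case $r=0$ being trivial. Take finitely many elements of $W(T)$ and represent them as in Lemma 4.3(i). Let $\rho$ be the sum of all the representing measures, and let $\varepsilon>0$.

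By Lusin's theorem there is a compact set $T'$, with $\rho(T\setminus T')<\varepsilon$, on which $\dim V_t$ is continuous. Apply Lemma 4.4 to the field on $T'$. We obtain a compact free set $G$ such that the sets $S_l:=D^l(G)\subset T'$ satisfy $\rho(T\setminus S_{r+1})<2\varepsilon$. The chosen elements thus lie within $2\varepsilon$ of $W(S_{r+1})$.

By Lemma 4.5, the sets $S_l$ are compact and $\lambda(W(S_0)^*)\le H\sqrt k$. The field on $S_{l+1}$ modulo $S_l$ has dimensions at most $r-1$, by the definition of $D$. Its weak\* closed span is $W(S_{l+1})/W(S_l)$. By the induction hypothesis, the dual of this quotient has $\lambda\le\Lambda_{r-1}$.

Applying Lemma 2.3(i) for $l=0,\ldots,r$, we get $\lambda(W(S_{r+1})^*)\le\Lambda_r$. Lemma 2.3(ii) completes the proof. □

We can now prove the main result.

**Theorem 4.7** *Let $X$ be a real Banach space, and let $A\subset\mathbf B_{X^*}$ be any family with $h(A)\ge\delta$, where $0<\delta\le1$. Let $Y$ be given by (7), so that $Y=X$ if $A$ is bounding. Then:*

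(i) *$Y$ is an $\mathcal L_\infty$-space, and $\lambda(Y^{**})$ is bounded by a number depending only on $\delta$;*

(ii) *if $Y$ is infinite-dimensional, then it contains an isomorphic copy of $c_0$;*

(iii) *if $1\le\dim Y=n<\infty$, then $d_{BM}(Y,\ell_\infty^n)\le(1+1/\delta)^{3/\delta}$.*

*Proof* Fix $H\in\,]1/\delta,2/\delta]$, and put $k:=\lfloor H+1\rfloor$ and $H_1:=H(H+1)$. The weak\* closure $\Omega$ of $A$ has $(T_H)$. The compact set

$$A_1:=\{0\}\cup\{ca^*:a^*\in\Omega,\ (H+1)^{-1}\le c\le1\}$$

has $(T_{H_1})$: truncate $w/(H+1)$ and multiply the result by $H+1$. Let $\mathcal T$ be the compact set of all $k$-tuples in $A_1$ with zero sum, and let $A_2$ be the set of their entries.

We claim that the weak\* closed span of $A_2$ is $Y^*$. The entries of a tuple are nonpositive on $K_0$ and sum to zero, so $A_2\subset Y^*$. Conversely, let $x$ be annihilated by $A_2$. By Lemma 2.2(ii), the weighted atoms of any circuit on $\Omega$, completed by zeros, form an element of $\mathcal T$. Hence $\int|x|\,d\nu=0$ for all circuits $\nu$, and so for all positive relations. For $x^*\in Y^*$, Lemma 2.2(i) gives $\mu,\mu'\ge0$ with $x^*=q\mu=-q\mu'$. As $\mu+\mu'$ is a positive relation, $\langle x^*,x\rangle=0$. This proves the claim.

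Thus $A_2$, viewed as a family on $Y$, separates points. It also has $(T_{H_1})$.

Any countable subset of $Y$ lies in a countable set closed under rational linear combinations and under a choice of truncations. Let $Y_0$ be the closure of such a set. By Lemma 2.1, the restriction of $A_2$ to $Y_0$ has $(T_{2H_1})$. The restrictions of the tuples in $\mathcal T$ form a compact metrizable space, which is a continuous image of the Cantor set $T$. We obtain a $(k,2H_1)$-field on $T$ with

$$W(T)=Y_0^*,\qquad\dim V_t\le k-1. \tag{14}$$

(i) Proposition 4.6 bounds $\lambda(Y_0^{**})$ in terms of $\delta$. Now apply Lemma 2.3(iii).

(ii) Choose $Y_0$ infinite-dimensional. By Lemma 4.3(i) and Zorn's lemma, there is a minimal compact set $S\subset T$ with $W(S)=Y_0^*$. It is infinite, so it contains disjoint nonempty relatively open sets $O_1,O_2,\ldots$. By minimality there are nonzero $y_n\in Y_0$ annihilated by $V(S\setminus O_n)$. By Lemma 4.3(i), evaluation embeds $Y_0$ isomorphically into $C(S\times\{1,\ldots,k\})$. The images of the vectors $y_n$ are disjointly supported, so after normalization they span a copy of $c_0$.

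(iii) Here we take $Y_0=Y$, and (14) holds for a $(k,H_1)$-field. We show by induction on $r$ the following. For such a field in a finite-dimensional space, with all $\dim V_t\le r$, the space $V(T)$ has a basis in its unit ball for which the $\ell_1$-norm of the coordinates of any $x^*$ is at most $\beta_r\|x^*\|$, where

$$1+\beta_r=(1+kH_1)^r.$$

The case $r=0$ is trivial. For $r\ge1$, take a maximal free set $G$ among the points with $V_t\ne\{0\}$. It is finite. By Lemma 4.3(i), the unique decomposition $x^*=\sum_{t\in G}u_t$ of $x^*\in V(G)$ satisfies $\sum\|u_t\|\le H_1\|x^*\|$. Auerbach bases of the spaces $V_t$ therefore give a basis of $V(G)$ with constant $kH_1$.

By maximality, the field modulo $G$ has dimensions at most $r-1$. Lift its basis to the unit ball of $V(T)$ and adjoin it to the basis of $V(G)$. The resulting constant is at most $\beta_{r-1}+kH_1(1+\beta_{r-1})=\beta_r$.

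Consequently,
$$d_{BM}(Y,\ell_\infty^n)=d_{BM}(Y^*,\ell_1^n)\le(1+kH_1)^{k-1}\le(H+1)^{3H}.$$
Let $H\to1/\delta$. □

**Remark 4.8** Assertion (ii) does not follow from (i). The $\mathcal L_\infty$-spaces of Bourgain and Delbaen [4] contain no copy of $c_0$, so they carry no bounding family with $h(A)>0$. If $X$ is reflexive, (ii) shows that $h(A)>0$ is possible only when the closed span of $K_0$ has finite codimension.

## 5 Spaces of continuous functions and the Lipschitz-like property of the admissible sets

In this section we first identify, up to isomorphism, the separable spaces in which the lower limit can exceed $1/2$.

**Theorem 5.1** *For a separable real Banach space $X\neq\{0\}$ the following assertions are equivalent:*

(i) *$X$ is isomorphic to $C(L)$ for some compact space $L$;*

(ii) *for some equivalent norm there is a bounding family $A\subset\mathbf B_{X^*}$ with $h(A)=1$;*

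(iii) *for some equivalent norm there is a bounding family $A\subset\mathbf B_{X^*}$ with $h(A)>1/2$.*

*The inequality in (iii) cannot be replaced by $h(A)\ge1/2$.*

*Proof* Example 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). The weak\* closure $\Omega$ of $A$ has $(T_H)$ for some $H<2$. Since $A$ is bounding, Lemma 2.2(i) applies to every element of $X^*$. In particular, evaluation embeds $X$ isomorphically into $C(\Omega)$.

The annihilator of $X$ is the space of relations, and every relation $\nu$ is a difference of positive ones. Indeed, choose $\mu\ge0$ with $q\mu=-q|\nu|$ and write
$$\nu=(\nu+|\nu|+\mu)-(|\nu|+\mu).$$
Hence $\varphi\in C(\Omega)$ belongs to $X$ if and only if it is annihilated by all circuits.

By Lemma 2.2(ii), each circuit has at most two atoms. So $X$ is defined in $C(\Omega)$ by equations $\varphi(\omega)=c\,\varphi(\omega')$, and Theorem 2.4 gives (i).

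The last assertion follows from Example 3.3, in which therefore $h(A)=1/2$ exactly. □

Finally we return to the admissible sets. In the terminology of [12], the multifunction $b\mapsto K_b$, restricted to consistent systems, is Lipschitz-like at $0$ if there is $\gamma>0$ such that

$$K_{b'}\cap r\mathbf B_X\subset K_b+\gamma(r+1)\|b-b'\|_\infty\mathbf B_X \tag{15}$$

for all $r>0$ and all consistent $b,b'$ near $0$.

**Corollary 5.2** *Let $X$ be an infinite-dimensional real Banach space which either does not contain $c_0$ or is not an $\mathcal L_\infty$-space. Then for every bounding family $A\subset\mathbf B_{X^*}$,*

$$\liminf_{b\to0,\ K_b\neq\emptyset}\alpha_b=0,$$

*and the multifunction $b\mapsto K_b$, restricted to consistent systems, is not Lipschitz-like at $0$.*

*Proof* The lower limit equals $h(A)$, which is zero by Theorem 4.7. Suppose that (15) holds. Let $K_b\ne\emptyset$ and $x\notin K_b$, and put $b'_i:=b_i-f_b(x)$. Then $x\in K_{b'}$. Apply (15) with $r=1$ to $sx$, $sb$ and $sb'$, where $s>0$ is small. This gives $d(x,K_b)\le2\gamma f_b(x)$. Hence $h(A)\ge1/(2\gamma)$, a contradiction. □
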